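# PAC Identification of Many Good Arms When Some Arms Are Heavy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $(k,\rho)$ problem of Roy Chaudhuri & Kalyanakrishnan (2019): find $k$ distinct arms within $\epsilon$ of the best $\rho$ fraction of a reservoir in which single arms may have positive probability. Their algorithm requires that no good arm have probability above $\rho/k$. We determine what can be done beyond this class. For $k\ge2$, no algorithm solves the problem as posed, even if the cap is raised only to $\rho/(k-1)$.

We then consider instances on which $k$ arms of the best $\rho-\sigma$ fraction appear within $\tau$ draws on average. Among algorithms that err with probability at most $\delta$ on every instance, the optimal worst-case expected number of pulls on this class is

$$
\Theta\left(\frac1{\epsilon^2}\left(\tau+k\log\frac k\delta+\frac{L}{\sigma}+\min\left\{\frac{\sqrt{kL}}{\sigma},\frac{\rho L}{\sigma^2}\right\}\right)\right),\qquad L=\ln\frac1\delta .
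$$

The optimal number of draws is $\Theta(\tau+\rho L/\sigma^2)$, and one algorithm attains both bounds. On the original class, it uses $O(k\rho^{-1}\epsilon^{-2}\log(k/\delta))$ pulls, which closes the gap to the known lower bound.

## 1. Introduction

In a stochastic multi-armed bandit (Robbins, 1952), an experimenter learns about a set of *arms* by *pulling* them and observing random rewards. In PAC identification, the aim is to name good arms, with a prescribed confidence, after as few pulls as possible. The worst-case cost is known for the best arm (Even-Dar et al., 2002; Mannor & Tsitsiklis, 2004) and for the best subset (Kalyanakrishnan et al., 2012).

When the arms are too many to list, one *draws* them from a reservoir and asks for an arm in the best $\rho$ fraction (Roy Chaudhuri & Kalyanakrishnan, 2017; Aziz et al., 2018). Gong & Sellke (2023) find one such arm with $O(\rho^{-1}\epsilon^{-2}\log(1/\rho)\log(1/\delta))$ expected pulls. Ren et al. (2019) find $k$ of them, in a model where every draw yields a new arm.

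Roy Chaudhuri & Kalyanakrishnan (2019), henceforth RK, noticed that the problem changes when draws can repeat, since some of the $k$ required arms may almost never be drawn. They therefore assume that each good arm has probability at most $\rho/k$. This assumption can easily fail. Suppose we want five different molecules from the best 10% of a random generator's output, and four excellent molecules already make up 9.9% of that output. A fifth candidate may be easy to find. To accept it, however, we must show that everything clearly better fits within 10%. We show that this second difficulty can dominate the cost, even when every arm is acceptable.

Our closest technical precedent is the work of Lee & Valiant (2021). They show that estimating the fraction $\rho$ of positively biased coins to accuracy $\sigma$ takes $\Theta(\rho\sigma^{-2}\epsilon^{-2}\log(1/\delta))$ flips, when all biases are at least $\epsilon$ from $1/2$. Their rate is one branch of our minimum. The other branch, $\sqrt{kL}/\sigma$, arises because an arm that repeats can be weighed without being pulled again.

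Table 1 summarises our results, and Section 2 defines the problem. We present lower bounds in Section 3 and the algorithm in Section 4, and conclude in Section 5.

**Table 1.** Worst-case expected costs, with $Q$ defined in (1). The entries from this paper concern algorithms whose mistake probability is at most $\delta$ on all instances.

| Instances | Lower bound | Previous upper bound | Current upper bound |
|---|---|---|---|
| At most $k$-equiprobable, pulls | $\Omega\big(\frac{k}{\rho\epsilon^2}\log\frac k\delta\big)$ (RK) | $O\big(\frac{k}{\epsilon^2}(\frac{\log k}{\rho}\log\frac k\delta+\log^2\frac k\delta)\big)$ (RK) | Matching |
| At most $k$-equiprobable, draws | $\Omega(k^2L/\rho)$ (**this paper**) | – | Matching |
| $\mathcal C(\sigma,\tau)$, pulls | $\Omega\big(\frac1{\epsilon^2}(\tau+k\log\frac k\delta+Q(L))\big)$ (**this paper**) | – | Matching |
| $\mathcal C(\sigma,\tau)$, draws | $\Omega(\tau+\rho L/\sigma^2)$ (**this paper**) | – | Matching |
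| All valid instances | No algorithm (**this paper**) | – | – |

## 2. Problem Definition and Contributions

An instance consists of a set of arms $\mathcal A$ and an unknown distribution $P_{\mathcal A}$ on it. Pulls of arm $a$ give independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_a$. A draw from $P_{\mathcal A}$ reveals only whether the arm has appeared before and, if so, which one it is. An algorithm may pull and return only arms that it has drawn. We call the $P_{\mathcal A}$-probability of a set its *mass*, and call a set *diffuse* if each of its arms has mass zero.

Let $G(x)=P_{\mathcal A}\{a:\mu_a>x\}$. Following RK, arm $a$ is *$[\epsilon,\rho]$-optimal* if $G(\mu_a+\epsilon)\le\rho$, and $\mathcal{TOP}_r=\{a:G(\mu_a)\le r\}$. With $\alpha_r=\inf\{x:G(x)\le r\}$, we have $\mathcal{TOP}_r=\{a:\mu_a\ge\alpha_r\}$. This set has mass at least $r$.

**$(k,\rho)$ Problem (RK).** An instance is *valid* if $|\mathcal{TOP}_\rho|\ge k$. An answer is *correct* if it consists of $k$ distinct $[\epsilon,\rho]$-optimal arms. An algorithm *solves* $(k,\rho)$ if, on every valid instance, it stops almost surely and is correct with probability at least $1-\delta$. An instance is *at most $k$-equiprobable* if each arm of $\mathcal{TOP}_\rho$ has mass at most $\rho/k$.

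We shall see that these two requirements are incompatible. We keep the bound on mistakes, and ask how quickly an algorithm can then stop.

**Sound algorithms.** An algorithm is *sound* if, on every valid instance, the probability that it stops with an incorrect answer is at most $\delta$.

**The class $\mathcal C(\sigma,\tau)$.** An instance belongs to $\mathcal C(\sigma,\tau)$ if the expected number of draws needed to see $k$ distinct arms of $\mathcal{TOP}_{\rho-\sigma}$ is at most $\tau$.

Only degenerate instances lie outside all these classes. For such an instance, the mass of each $\mathcal{TOP}_{\rho-\sigma}$ is carried by at most $k-1$ arms. Letting $\sigma\downarrow0$, the best $k-1$ or fewer arms of positive mass have total mass at least $\rho$, and all lie in $\mathcal{TOP}_\rho$. Either this mass is exactly $\rho$, or no further arm of $\mathcal{TOP}_\rho$ can be drawn.

Throughout, we take $k\ge2$, $\epsilon\le1/4$, $\rho\le1/8$ and $\delta\le e^{-5}$. The class parameters satisfy $0<\sigma\le\rho$ and $\tau\ge16k$. All hidden constants are absolute. We write $L=\ln(1/\delta)$ and

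$$
Q(\ell)=\frac{\ell}{\sigma}+\min\left\{\frac{\sqrt{k\ell}}{\sigma},\frac{\rho\ell}{\sigma^2}\right\}.\tag{1}
$$

Our contributions are as follows.

1. In Section 3.1 we show that $(k,\rho)$ cannot be solved, even under the cap $\rho/(k-1)$.
2. In Section 3.2 we give lower bounds on the pulls and draws of sound algorithms on $\mathcal C(\sigma,\tau)$.
3. In Section 4.2 we match both bounds with one algorithm. It can run without knowing $\sigma$ or $\tau$, at the price of an iterated logarithm in the pulls.
4. In Section 4.3 we show that on at most $k$-equiprobable instances, soundness costs only a constant factor in pulls. It raises the draws from $O(k\rho^{-1}\log(k/\delta))$ to $\Theta(k^2L/\rho)$.

## 3. Lower Bounds

Call an arm *high* if it is Bernoulli with mean $\frac12+\epsilon$, and *low* if it is Bernoulli with mean $\frac12-\epsilon$. In an instance made of such arms, the low arms are $[\epsilon,\rho]$-optimal exactly when the high arms have mass at most $\rho$.

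For $0\le\sigma\le\rho$, let $\nu_\sigma$ have $k-1$ high arms of mass $(\rho-\sigma)/(k-1)$ each. The remaining mass is diffuse and low.

### 3.1. On the Solvability of $(k,\rho)$

**Theorem 3.1 (Impossibility).** *No algorithm solves $(k,\rho)$, even on the valid instances in which every arm has mass at most $\rho/(k-1)$.*

*Proof.* The instance $\nu_0$ belongs to this class. Alter it by making a diffuse set of mass $\gamma>0$ high. The new instance also belongs to the class, and its low arms are not $[\epsilon,\rho]$-optimal. Any answer given before an altered arm is drawn is therefore incorrect.

Runs on the two instances can be coupled to agree until such a draw. Hence, on $\nu_0$, the algorithm stops within $t$ draws with probability at most $\delta+t\gamma$. Letting $\gamma\to0$ and then $t\to\infty$, it stops with probability at most $\delta$. ∎

The same perturbation lets us use invalid instances in lower bounds.

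**Lemma 3.2.** *A sound algorithm stops with an incorrect answer with probability at most $\delta$ on every instance, valid or not.*

*Proof.* Multiply all masses by $1-\gamma$, and add a diffuse set of arms with mean $1$ and mass $\gamma$. The result is valid. Since $G(x)$ does not decrease for any $x<1$, incorrect answers remain incorrect. On the original instance, a mistake within $t$ draws thus has probability at most $\delta+t\gamma$. Take limits as before. ∎

### 3.2. Lower Bound on the Sample Complexity

**Theorem 3.3 (Lower Bound).** *Consider a sound algorithm.*

*(i) If it stops almost surely on every instance of $\mathcal C(\sigma,\tau)$, then its worst-case expected costs on this class are*

$$
\Omega\left(\frac{\tau+k\log(k/\delta)+Q(L)}{\epsilon^2}\right)\text{ pulls}
\qquad\text{and}\qquad
\Omega\left(\tau+\frac{\rho L}{\sigma^2}\right)\text{ draws}.
$$

*(ii) If it stops almost surely on the at most $k$-equiprobable instance $\nu_{\rho/k}$, it makes $\Omega(k^2L/\rho)$ expected draws there.*

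Each bound holds however much of the other resource is used. The proof is in Appendix A.

The main construction hides about $k/8$ high arms among roughly $\sqrt{kL}/\sigma$ arms of equal mass. One further high arm brings the total high mass close to $\rho-\sigma$. Every answer is then correct. However, if order $\sqrt{kL}$ more of the hidden arms were high, every answer would be incorrect. Draws cannot distinguish the two cases, so the algorithm must count the high arms by pulling.

## 4. An Algorithm for Instances with Heavy Arms

The algorithm makes independent *attempts*, each of which returns an answer or gives up. An attempt first selects a set $S$ of $k$ arms and a level $U$. It then bounds the mass lying clearly above $U$ in two parts. The part inside $S$ may be large, but it can be measured by draws alone. The part outside $S$ needs pulls, but it is small.

An attempt has sample sizes $n\ge k$ and $n'$, and a mistake parameter $\beta\le1/100$. Put

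$$
h=\frac\epsilon{10},\qquad \ell=\ln\frac1\beta,\qquad \eta=\frac\beta n,\qquad N=\left\lceil\frac{\ln(1/\eta)}{2h^2}\right\rceil .
$$

By Hoeffding's inequality, an average of $N$ rewards deviates from its mean by $h$ or more, in a given direction, with probability at most $\eta$.

### 4.1. Two Subroutines

Both subroutines set poor arms aside by one-sided sequential tests, as in sequential sparse recovery (Malloy & Nowak, 2014). We analyse them in Appendix B.

> **Algorithm 1: Select**
>
> Make $n$ draws, and let $c_a$ be the number of times arm $a$ appears. Give up if fewer than $k$ distinct arms appear. Set $S=\emptyset$, and give each drawn arm the index $I_a=1$. While $|S|<k$:
>
> 1. Choose a drawn arm $a\notin S$ of largest index, and set $U=I_a$.
> 2. Pull $a$ once. If its $t$ pulls in this step so far have average $\hat\mu$, set $I_a\leftarrow\min\{I_a,\ \hat\mu+h+c_a/(8ht)\}$.
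> 3. With probability $1/N$, test $a$: pull it $N$ further times, and add it to $S$ if these rewards average at least $U-3h$.
>
> Return $S$ and the last value of $U$.

We compare Select with a noiseless experiment. Make $n$ draws, keep each independently with probability $1/2$, and let $R$ be the set of arms kept. Let $z$ be the $k$-th largest mean among the arms of $R$, with $z=-\infty$ if $|R|<k$. Define

$$
\sigma_R=\rho-G(z),\qquad m_R=P_{\mathcal A}\{a\notin R:\mu_a>z\}.
$$

**Lemma 4.1 (Select).** *On every instance, the following hold.*

*(a) Select makes at most $2n/h^2+4kN$ expected pulls.*

*(b) The probability that it returns an arm of mean below $U-4h$ is at most $3\beta$.*

*(c) It can be coupled with $R$ so that it gives up only if $|R|<k$, and whenever it returns,*

$$G(U)\le\rho-\sigma_R\qquad\text{and}\qquad P_{\mathcal A}\{a\notin S:\mu_a>U\}\le m_R.$$

*(d) $\mathbb E[m_R]\le2k/n$.*

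The second subroutine gives an unbiased estimate of the outcome of an $N$-pull test, while spending only $O(h^{-2})$ expected pulls on a poor arm. It uses inverse-probability weighting and random truncation (Horvitz & Thompson, 1952; Rhee & Glynn, 2015). Lee & Valiant (2021) use a different random-walk estimator for a similar purpose.

> **Algorithm 2: Probe$(a,U)$**
>
> 1. Sample $B$ from the exponential distribution with rate $4h$.
> 2. Pull $a$ up to $N$ times, obtaining $X_1,X_2,\dots$, and put $Z_t=\sum_{i\le t}(U+h-X_i)$. Return $W=0$ as soon as $Z_t>B$.
> 3. If the $N$ rewards average at least $U+3h$, return $W=\exp(4h\max_{0\le t\le N}Z_t)$. Otherwise return $W=0$.

**Lemma 4.2 (Probe).** *Let $U\le1$. For every arm, $\mathbb E[W]\le1$. Moreover:*

*(a) if $\mu_a\le U$, the expected number of pulls is at most $h^{-2}$;*

*(b) if $\mu_a<U+2h$, then $\Pr\{W>0\}\le\eta$;*

*(c) if $\mu_a\ge U+2h$, then $\mathbb E[W^2]\le2$;*

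*(d) if $\mu_a>U+4h$, then $\mathbb E[W]\ge1-\eta$.*

### 4.2. Solving Instances of $\mathcal C(\sigma,\tau)$

> **Algorithm 3: Attempt$(n,n',\beta)$**
>
> 1. Obtain $(S,U)$ from Select, giving up if it does.
> 2. Pull each $a\in S$ a further $N$ times, obtaining the average $\tilde\mu_a$. Give up if some $\tilde\mu_a<U-5h$. Put $F=\{a\in S:\tilde\mu_a>U+2h\}$.
> 3. Make $n'$ new draws, and let $\hat p$ be the fraction that lie in $F$.
> 4. Make $n$ new draws. Score a draw $a$ by $0$ if $a\in S$, and by an independent run of Probe$(a,U)$ otherwise. Let $\hat q$ be the average score.
> 5. Return $S$ if the following holds, and give up otherwise:
>
> $$\left(\sqrt{\hat p}+3\sqrt{\ell/n'}\right)^2+\left(\sqrt{\hat q}+3\sqrt{\ell/n}\right)^2\le\rho.\tag{2}$$

**Lemma 4.3 (One Attempt).** *On every instance, an attempt returns an incorrect answer with probability at most $4\beta$. It makes at most $2n+n'$ draws and $O(\epsilon^{-2}(n+k\log(k/\beta)))$ expected pulls. It returns an answer with probability at least $0.8$, provided that the event*

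$$
\sigma_R\ge36\left(\sqrt{\frac{\rho\ell}{n'}}+\frac{\ell}{n'}+\sqrt{\frac{m_R\ell}{n}}+\frac\ell n\right)\tag{3}
$$

*has probability at least $0.9$.*

*Proof.* Condition on steps 1 and 2, and write

$$
p=P_{\mathcal A}(F),\qquad q=P_{\mathcal A}\{a\notin S:\mu_a>U+4h\},\qquad m=P_{\mathcal A}\{a\notin S:\mu_a>U\}.
$$

Let $\mathcal E$ be the event that $|\tilde\mu_a-\mu_a|\le h$ for all $a\in S$. It fails with probability at most $2k\eta\le2\beta$. On $\mathcal E$, the set $F$ contains every arm of $S$ with mean above $U+4h$, and it contains only arms with mean above $U$. Therefore

$$
G(U+4h)\le p+q\qquad\text{and}\qquad p+m\le G(U).\tag{4}
$$

**Correctness.** For an average $\bar Y$ of $n$ i.i.d. nonnegative variables, the inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's method give

$$
\Pr\{\bar Y\le\mathbb EY-t\}\le\exp\big(-nt^2/(2\,\mathbb EY^2)\big).
$$

Let $Y$ be the score of a draw in step 4, replaced by zero if $\mu_a\le U+4h$. By Lemma 4.2, $\mathbb EY^2\le2q$ and $\mathbb EY\ge(1-\eta)q\ge q-\sqrt{q\ell/n}$. So, with probability at least $1-\beta$, we have $\hat q\ge q-3\sqrt{q\ell/n}$. This implies $\sqrt q\le\sqrt{\hat q}+3\sqrt{\ell/n}$.

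In the same way, $\sqrt p\le\sqrt{\hat p}+3\sqrt{\ell/n'}$ with probability at least $1-\beta$.

Suppose these two events and $\mathcal E$ hold, and that $S$ is returned. Then (2) and (4) give $G(U+4h)\le\rho$. By step 2, each $a\in S$ has $\mu_a\ge U-6h$, so $\mu_a+\epsilon\ge U+4h$. The answer is correct.

**Sample complexity.** Step 2 uses $kN$ pulls. In step 4, a draw with mean at most $U$ costs at most $h^{-2}$ expected pulls, and any other costs at most $N$. By Lemma 4.1(c,d), this step costs at most

$$n/h^2+nN\,\mathbb E[m_R]\le n/h^2+2kN.$$

The total is at most $3n/h^2+7kN$. The stated bound follows from $k\ln(n/\beta)\le n+k\ln(k/\beta)$.

**Probability of returning.** Except with probability $\beta$, all draws with mean below $U+2h$ score zero. The contribution of the remaining arms to one score has mean at most $m$ and second moment at most $2m$. By Chebyshev's inequality, except with a further probability $0.03$,

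$$
\hat q\le m+10\sqrt{m/n}\qquad\text{and}\qquad \hat p\le p+10\sqrt{p/n'}.
$$

Since $3\sqrt\ell\ge5$, the left side of (2) is then at most

$$
\left(\sqrt p+6\sqrt{\ell/n'}\right)^2+\left(\sqrt m+6\sqrt{\ell/n}\right)^2 .
$$

Suppose also that (3) and $\mathcal E$ hold. Then $\sigma_R>0$, so $|R|\ge k$ and Select returns. By (4) and Lemma 4.1(c), we have $p+m\le\rho-\sigma_R$ and $m\le m_R$. Expanding the squares and using (3) shows that (2) holds.

Finally, on $\mathcal E$, step 2 gives up only in the event of Lemma 4.1(b). An answer is thus returned with probability at least $0.9-6\beta-0.03\ge0.8$. ∎

**Theorem 4.4 (Matching Upper Bound).** *For every $\sigma$ and $\tau$, there is a sound algorithm whose expected costs on each instance of $\mathcal C(\sigma,\tau)$ are*

$$
O\left(\frac{\tau+k\log(k/\delta)+Q(L)}{\epsilon^2}\right)\text{ pulls}
\qquad\text{and}\qquad
O\left(\tau+\frac{\rho L}{\sigma^2}\right)\text{ draws}.
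$$

*Proof.* We first show that, for a large absolute constant $C$, event (3) has probability at least $0.9$ whenever

$$
n\ge C(\tau+Q(\ell))\qquad\text{and}\qquad n'\ge C\rho\ell/\sigma^2.\tag{5}
$$

When each draw is kept with probability $1/2$, collecting $k$ arms of $\mathcal{TOP}_{\rho-\sigma}$ takes at most $2\tau$ expected draws. By Markov's inequality, $\sigma_R\ge\sigma$ except with probability $2/C$. In that case $m_R\le G(z)\le\rho$.

Lemma 4.1(d) also gives $m_R\le100k/n$, except with probability $0.02$. On both events,

$$
\sqrt{m_R\ell/n}\le\min\left\{\sqrt{\rho\ell/n},\ 10\sqrt{k\ell}/n\right\}.
$$

Each term in (3) is now $O(\sigma/\sqrt C)$, which proves the claim.

The algorithm runs attempts $i=1,2,\dots$ until one returns an answer. Attempt $i$ uses $\beta_i=\delta2^{-i-2}$ and the smallest integers satisfying (5).

**Correctness.** On any instance, the mistake probability is at most $\sum_i4\beta_i=\delta$.

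**Sample complexity.** Since $\ln(1/\beta_i)\le2iL$, attempt $i$ costs $O(i)$ times the stated bounds. It is reached with probability at most $5^{1-i}$, and $\sum_i i\,5^{1-i}<\infty$. ∎

**Corollary 4.5 (Unknown $\sigma$ and $\tau$).** *A single sound algorithm stops almost surely on every $\mathcal C(\sigma,\tau)$. It makes $O(\epsilon^{-2}(\tau+k\log(k/\delta)+Q(L')))$ expected pulls, where $L'=L+\ln\ln(\tau/\sigma)$.*

*Proof.* Use $n_i=2^i\lceil k\ln(k/\delta)\rceil$, $n_i'=n_i^2$ and $\beta_i=\delta/(8i^2)$. Then $\sum_i4\beta_i\le\delta$, and attempt $i$ makes $O(n_i/\epsilon^2)$ expected pulls. With these choices, the first condition in (5) implies the second.

Let $i_0$ be the first $i$ with $n_i\ge\tau+Q(L')$. As $Q(L')\le2kL'/\sigma$, we have $i_0=O(\log(\tau/\sigma))$. In attempt $i_0+t$, therefore, $\ell=O(L'+t)$, while $n\ge2^t(\tau+Q(L'))$. So (5) holds once $t$ exceeds an absolute constant. From then on, each attempt returns with probability at least $0.8$, while the cost bound doubles. The expected total is $O(n_{i_0}/\epsilon^2)$. ∎

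If every arm of $\mathcal{TOP}_\rho$ has mass strictly below $\rho/(k-1)$, the instance is not degenerate in the sense of Section 2. Corollary 4.5 then applies, so the cap in Theorem 3.1 is exactly the threshold for solvability.

### 4.3. Solving At Most $k$-equiprobable Instances

**Theorem 4.6.** *There is a sound algorithm that makes $O(k\rho^{-1}\epsilon^{-2}\log(k/\delta))$ expected pulls and $O(k^2L/\rho)$ expected draws on every at most $k$-equiprobable instance.*

*Proof.* We begin with a coupon-collecting bound. If a set $A$ has mass at least $jv$, and each of its arms has mass at most $v$, then

$$
\Pr\{|R\cap A|<j\}\le je^{-nv/2}.\tag{6}
$$

Indeed, while we are $d>0$ arms short of $j$, the uncollected mass of $A$ is at least $dv$. Each draw thus multiplies the expected shortfall by at most $1-v/2$.

Put $w=\rho/k$, and take $n=\lceil Cw^{-1}\ln(k/\beta)\rceil$ and $n'=\lceil Ck^2\ell/\rho\rceil$. Call an arm *light* if its mass is at most $w/2$, and *heavy* otherwise. For $1\le j\le k$, let

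$$
z_j=\inf\{x:\ P_{\mathcal A}\{a\text{ light}:\mu_a>x\}\le jw/2\}.
$$

By (6) and a union bound, the following all hold except with probability $(k^2+3k)e^{-nw/4}\le0.1$.

- $R$ contains $k$ arms of $\mathcal{TOP}_\rho$, so that $z\ge\alpha_\rho$.
- $R$ contains every heavy arm with mean above $\alpha_\rho$. There are at most $2k$ such arms.
- For each $j$ with $z_j>-\infty$, $R$ contains $j$ light arms with mean at least $z_j$.

At most $k-1$ arms of $R$ have mean above $z$. Say $j-1$ of them are light. The third property forces $z\ge z_j$, so the light arms above $z$ have mass at most $jw/2$. The heavy arms above $z$ all belong to $R\cap\mathcal{TOP}_\rho$, so they have mass at most $(k-j)w$. Hence

$$
\sigma_R\ge jw/2\ge\max\{w/2,\ m_R\}.
$$

Each term in (3) is now $O(\sigma_R/\sqrt C)$, so (3) holds for large $C$. Repeat attempts as in Theorem 4.4. ∎

The number of pulls has the order of RK's lower bound (their Theorem 4.3). It removes both the factor $\log k$ and the $\log^2(k/\delta)$ term from their bound for KQP-1.

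The number of draws is optimal by Theorem 3.3(ii). By (6), an algorithm that has to be correct only on this class needs just $O(k\rho^{-1}\log(k/\delta))$ draws, since it can return the approximately best $k$ arms that it sees.

## 5. Conclusion

RK identified one obstacle to finding many good arms: some of them may be rare. We have shown that there is a second, which arises when a few arms nearly fill the top quantile. The parameters $\tau$ and $\sigma$ measure these two obstacles, and they determine the worst-case numbers of pulls and draws up to constant factors.

Our bounds concern expected costs and do not exploit large gaps between the means. We leave open a gap-dependent analysis, and whether the iterated logarithm in Corollary 4.5 is necessary.

## Appendix A. Proof of Theorem 3.3

Let $T$ be the worst-case expected number of pulls on $\mathcal C(\sigma,\tau)$, which we may assume is finite. The KL divergence between a high and a low reward, in either direction, is

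$$D=2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le9\epsilon^2.$$

### A.1. Bounding the Information

We use the standard change-of-measure inequality (see Kaufmann et al., 2016). If $\mathbb P_0$ and $\mathbb P_1$ are laws of a run and $E$ is an event determined by the run, then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\mathbb P_0(E)\ln\frac1{\mathbb P_1(E)}-\ln2.$$

In particular, since $L\ge5$,

$$
\mathbb P_0(E)\ge\tfrac12\ \text{ and }\ \mathbb P_1(E)\le3\delta
\quad\Longrightarrow\quad
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge L/4.\tag{7}
$$

Let $f(y)=y-\ln(1+y)=\int_0^y\frac{t}{1+t}\,dt\ge0$. For $0<\pi<1$, the integral gives

$$
f(y)\le y^2\quad\text{if }y\ge-\tfrac12,\qquad\qquad f(y)\ge\frac{\pi y^2}{2}\quad\text{if }0<1+y\le\frac1\pi.\tag{8}
$$

**Lemma A.1.** *Suppose each arm in some collection is independently high with probability $\pi$ and low otherwise, and that these types affect only the arms' own rewards. Let $\pi_a$ be the posterior probability that $a$ is high at the end of a run, and put $y_a=\pi_a/\pi-1$. Then*

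$$
\mathbb E\sum_af(y_a)\le D\cdot\mathbb E[\text{number of pulls}].
$$

*The same holds with the roles of high and low exchanged.*

*Proof.* Given the history, the types remain independent. A pull of $a$ with reward $X$ multiplies $\pi_a$ by $g(X)/\bar g(X)$, where $g$ is the high reward law and $\bar g$ is the current posterior mixture of the two laws. Thus $y_a$ is a martingale. The quantity $-\ln(1+y_a)$ increases in expectation by $\mathrm{KL}(\bar g\|g)$, which is at most $D$ by convexity.

The sum starts at zero. Optional stopping proves the claim for runs with a bounded number of pulls, and Fatou's lemma extends it to the general case. ∎

### A.2. The Term $\rho L/\sigma^2$ in the Draws

Every arm of $\nu_\sigma$ is in $\mathcal{TOP}_{\rho-\sigma}$, and its diffuse mass exceeds $1/2$. So $\nu_\sigma\in\mathcal C(\sigma,2k)$.

Raise the total mass of its $k-1$ high arms to $\rho'>\rho$, and rescale the rest. No answer is now correct, so by Lemma 3.2 the algorithm stops with probability at most $\delta$.

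Pulls have the same laws in both instances. Each draw contributes the Bernoulli divergence $\mathrm{kl}(\rho-\sigma,\rho')$. Apply (7) to the event of stopping and let $\rho'\downarrow\rho$. Since $\mathrm{kl}(\rho-\sigma,\rho)\le\sigma^2/(\rho(1-\rho))$, the expected number of draws on $\nu_\sigma$ is at least $\rho(1-\rho)L/(4\sigma^2)$. Taking $\sigma=\rho/k$ proves part (ii).

### A.3. The Term $L/\sigma$ in the Pulls

This step follows Mannor & Tsitsiklis (2004). Take a high arm $a_0$ of mass $\rho-\sigma$, and $M=\lceil1/(2\sigma)\rceil-1$ low arms, each of mass $1/(2M)>\sigma$. The remaining mass, at least $3/8$, is diffuse and low. This instance is in $\mathcal C(\sigma,3k)$.

If one arm $a$ among the $M$ is made high, every answer other than $\{a_0,a\}$ becomes incorrect. For all but at most one choice of $a$, such an answer has probability at least $1/2$ on the original instance. By (7), each of these arms receives at least $L/(4D)$ expected pulls. Since $M-1\ge1/(4\sigma)$, we obtain $T\ge L/(16\sigma D)$.

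### A.4. The Term $\min\{\sqrt{kL}/\sigma,\ \rho L/\sigma^2\}$ in the Pulls

Put $j=\min\{k/8,\ L\rho^2/\sigma^2\}$ and $d=\sqrt{jL}$. We must show that $T=\Omega(d/(\sigma\epsilon^2))$. If $j<64L$, then $d<8L$ and Section A.3 suffices. So assume $j\ge64L$, which gives $d\le j/8$ and $\sigma\le\rho/8$.

**Bandit instances.** Take the following arms:

- $M=\lfloor d/\sigma\rfloor\ge d/(2\sigma)$ arms of mass $u=\sigma/(2d)$ each, whose types will be random;
- one high arm of mass $\rho-\sigma-(j+d)u$;
- diffuse low arms carrying the remaining mass, which is at least $3/8$.

The second mass is nonnegative because $(j+d)u\le(\rho+\sigma)/2$.

If $H$ of the $M$ arms are high, the total high mass is $\rho-\sigma+(H-j-d)u$. We use two consequences.

- If $H\le j+d$, every arm is in $\mathcal{TOP}_{\rho-\sigma}$, and the instance is in $\mathcal C(\sigma,3k)$.
- If $j+3d<H<4j$, there are fewer than $k$ high arms and their mass exceeds $\rho$. No answer is correct.

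Let each of the $M$ arms be high independently, with probability $\pi=j/M$ under $\mathbb P_0$ and $\pi'=(j+5d)/M$ under $\mathbb P_1$. Note that $\pi\le2\sigma\sqrt{j/L}\le2\rho\le1/4$ and $\pi'\le2\pi$.

**Bounding the stopping probabilities.** Cut the run off if it asks for more than $4T$ pulls, and let $E$ be the event that it answers without being cut off. The infinite sequence of draws has the same law under both measures and is independent of the types. We treat it as part of the algorithm's internal randomness.

By Chebyshev's inequality, $\mathbb P_0\{H>j+d\}\le j/d^2=1/L\le1/5$. Markov's inequality then gives $\mathbb P_0(E)\ge\frac45\cdot\frac34>\frac12$.

Under $\mathbb P_1$, the mean of $H$ is $j+5d\le2j$. Chernoff bounds give

$$
\mathbb P_1\{H\le j+3d\}\le e^{-(2d)^2/(4j)}=\delta,\qquad \mathbb P_1\{H\ge4j\}\le e^{-2j/3}\le\delta.
$$

Together with Lemma 3.2, these imply $\mathbb P_1(E)\le3\delta$.

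**Bounding the divergence.** Let $\pi_a$ and $y_a$ be as in Lemma A.1, computed under $\mathbb P_0$. Put $s=(\pi'-\pi)/(1-\pi)$, so that $s\le1/3$ and $s\le20d/(3M)$. The likelihood ratio of the run is the posterior mean of the ratio of the priors:

$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_a\left(\frac{\pi'}{\pi}\pi_a+\frac{1-\pi'}{1-\pi}(1-\pi_a)\right)=\prod_a(1+sy_a).
$$

Using $\mathbb E_0[y_a]=0$, then (8), and then Lemma A.1, we get

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\mathbb E_0\sum_af(sy_a)\le\frac{2s^2}{\pi}\,\mathbb E_0\sum_af(y_a)\le\frac{90L}{M}\cdot4DT.
$$

By (7), the left side is at least $L/4$. Hence $T\ge M/(1440D)=\Omega(d/(\sigma\epsilon^2))$.

### A.5. The Terms $\tau$ and $k\log(k/\delta)$

Ren et al. (2019) prove bounds of this form for diffuse reservoirs. We give a direct proof on an instance of our class.

Take one high arm of mass $1/2$. The rest is diffuse, and a fraction $\pi=4k/\tau\le1/4$ of it is high. Seeing $k$ diffuse high arms takes $2k/\pi=\tau/2$ expected draws, so the instance is in $\mathcal C(\sigma,\tau)$.

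A correct answer contains at least $k-1$ diffuse high arms. By Wald's identity, the expected number of draws is at least $2(1-\delta)(k-1)/\pi=\Omega(\tau)$.

The diffuse arms drawn have independent types, so Lemma A.1 applies. With probability at least $1/2$, the posterior probability of a mistake is at most $2\delta$. On this event, the answer includes $k-1$ diffuse arms with $\prod\pi_a\ge1-2\delta$, and hence $\sum(1-\pi_a)\le3\delta$.

Each of these arms has $y_a\ge1/(4\pi)$, so $f(y_a)\ge1/(32\pi)$ by (8). Lemma A.1 gives

$$DT\ge\frac{k-1}{64\pi}=\Omega(\tau).$$

With high and low exchanged, each of these arms contributes at least $\ln\frac{1-\pi}{1-\pi_a}-1$ to the sum in Lemma A.1. Jensen's inequality yields

$$
DT\ge\frac{k-1}{2}\ln\frac{k-1}{4e\delta}=\Omega\left(k\log\frac k\delta\right).
$$

The largest of the bounds in Sections A.2–A.5, for each resource, is at least a constant fraction of their sum. This proves the theorem. ∎

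## Appendix B. Analysis of the Subroutines

Let $X_1,X_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$. Put $Z_t=\sum_{i\le t}(x-X_i)$, and let $b\ge0$. We use two standard facts.

**(F1)** If $\mu\ge x+h$, then $\Pr\{\sup_tZ_t\ge b\}\le e^{-8hb}$. This is the maximal inequality for $e^{8hZ_t}$, which is a supermartingale by Hoeffding's lemma.

**(F2)** If $\mu\le x-h$ and $x\le2$, the expected time until $Z_t>b$ is at most $(b+2)/h$. This follows from Wald's identity.

### B.1. Proof of Lemma 4.1

Condition on the draws, and generate in advance an infinite sequence of step-2 rewards for each arm.

**(a)** Consider first the rounds in which the chosen arm has $U>\mu_a+2h$. Its index falls permanently below $\mu_a+2h$ once $\sum_{i\le t}(\mu_a+h-X_i)>c_a/(8h)$. By (F2), this takes at most $c_a/h^2$ expected pulls. So there are at most $n/h^2$ such rounds in expectation.

Any other round adds an arm to $S$ with conditional probability at least $(1-\eta)/N\ge1/(2N)$. There are thus at most $2kN$ other rounds in expectation. Each round costs two expected pulls.

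**(b)** Since $Nh^2\ge1$ and $n\ge k$, the expected number of tests in step 3 is at most $n/(Nh^2)+2k\le3n$. Each test accepts an arm of mean below the current $U-4h$ with probability at most $\eta$. Since $U$ never increases, the probability in question is at most $3n\eta=3\beta$.

**(c)** Call a drawn arm *lost* if its index would ever fall below its mean along its reward sequence. Arms are lost independently. By (F1) with $x=\mu_a-h$, arm $a$ is lost with probability at most $e^{-c_a}\le2^{-c_a}$.

Remove the lost arms, and remove further arms independently so that the total removal probability of $a$ is exactly $2^{-c_a}$. The remaining set has the law of $R$, and we take it to be $R$. If Select gives up, then clearly $|R|<k$.

Suppose Select returns. At the start of the last round, $|S|=k-1$. If $|R|\ge k$, one of the best $k$ arms of $R$ is therefore still available, with index at least $z$. So $U\ge z$, which also holds trivially if $|R|<k$.

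Moreover, every $a\in R\setminus S$ has $\mu_a\le I_a\le U$. An arm outside $S$ with mean above $U$ therefore lies outside $R$ and has mean above $z$. Both inequalities follow.

**(d)** We use a leave-one-out argument of the kind used for the missing mass (Good, 1953). In the noiseless experiment, condition on the number $r$ of kept draws, and add one independent draw. Mark a draw if its arm occurs only once among these $r+1$, and at most $k-1$ other distinct arms among them have a mean at least as large.

At most $k$ draws are marked, as we see by considering a marked draw of least mean. If the added draw lies outside $R$ and has mean above $z$, it is marked. By exchangeability, $\mathbb E[m_R\mid r]\le k/(r+1)$. Finally, $r\sim\mathrm{Binomial}(n,1/2)$ gives $\mathbb E[1/(r+1)]\le2/n$. ∎

### B.2. Proof of Lemma 4.2

Generate all $N$ rewards in advance. Let $\bar X$ be their average, and put $\xi=\max_{0\le t\le N}Z_t$. Given the rewards, step 3 is reached with probability $\Pr\{B\ge\xi\}=e^{-4h\xi}$. Hence

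$$
\mathbb E[W]=\Pr\{\bar X\ge U+3h\}\le1,\qquad \mathbb E[W^2]\le\mathbb E[e^{4h\xi}].
$$

Parts (b) and (d) follow from Hoeffding's inequality. For (c), fact (F1) with $x=U+h$ gives

$$
\mathbb E[e^{4h\xi}]\le1+\int_0^\infty4h\,e^{4hb}e^{-8hb}\,db=2.
$$

For (a), fact (F2) and $\mathbb E[B]=1/(4h)$ bound the expected number of pulls by $(1/(4h)+2)/h\le h^{-2}$. ∎
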